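\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\be}{\mathbf e}

\begin{document}
\title{A Threshold Floor Can Cause Exponential Errors in Passivity-based Event-triggered Optimization Over Switching Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study the worst-case accuracy of the continuous-time optimization algorithm of Li, Su and Liu when a constant floor $\zeta$ is placed under its relative triggering threshold to exclude Zeno behavior. The connectivity window and dwell time of the switching graph may depend on the number $N$ of agents. First, for smooth strongly convex objectives with condition number $\kappa$, persistently connected balanced digraphs and gains that meet the passivity condition, we prove that the error is eventually at most $2(C\sqrt\kappa)^N\sqrt\zeta$, where $C$ depends only on the margin in that condition. Then, we show that the exponential factor cannot be removed. For every admissible gain and positive relative threshold, there are uniformly jointly connected undirected graphs on which the error eventually stays above $e^{\Omega(N)}\sqrt\zeta$, although all agents have the same scalar quadratic objective and start within $O(\sqrt\zeta)$ of its minimizer. For these objectives and small gains, the floor alone gives at most $4N\sqrt\zeta$. Next, for large $\kappa$ and $N$, planar quadratics give the lower bound $(\sqrt\kappa/21)^{N-O(1)}\sqrt\zeta$, with or without the relative threshold. Thus, the base of the upper bound is sharp up to a constant factor. Finally, two small examples display the mechanisms.
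\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, agents that each know one term of a sum look for the minimizer of the sum by exchanging estimates over a network. Algorithms that tolerate switching networks are available in discrete time \cite{diging} and in continuous time \cite{kia,lch}. Their communication can be reduced by event triggering, in which an agent broadcasts only when its state has drifted far enough from the value it last sent \cite{survey}.

A basic design choice is the triggering threshold. The work \cite{nc} uses a threshold proportional to the local disagreement for average consensus on balanced digraphs. Li, Su and Liu \cite{lsl} combine such a relative threshold with input feedforward passivity (IFP) to solve optimization problems over uniformly jointly strongly connected balanced digraphs. Their design conditions involve neither the network size nor the switching rule. Their continuous-time theorem assumes that the solution exists for all time. To rule out Zeno behavior, \cite[Remark~2]{lsl} proposes to take the maximum of the relative threshold and a small constant $\zeta$, and notes that accuracy improves as $\zeta$ decreases. No error bound is given.

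The error caused by a constant threshold has been bounded in other settings. For consensus on a fixed graph, the radius found in \cite{seyboth} is the threshold multiplied by $\sqrt N$ and by the Laplacian condition number. A threshold with relative and constant parts is analyzed for optimization on a fixed graph in \cite{kia}. The work \cite{kiadac} treats constant thresholds for dynamic consensus on jointly connected balanced digraphs, and bounded disturbances in switching consensus are studied in \cite{bauso,shi}. For averaging on balanced switching graphs, the convergence time and the quantization error are polynomial in the network size and connectivity parameters \cite{noot}. However, these results do not say how small $\zeta$ must be when nothing is known about the switching rule. We know of no earlier bound for the algorithm of \cite{lsl} that is uniform over switching rules, nor of a lower bound on its error.

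In this work, we prove both. Under the passivity condition, the error on persistently connected balanced digraphs is eventually at most $2(C\sqrt\kappa)^N\sqrt\zeta$ (Theorem~\ref{thm:upper}). When the connectivity window and dwell time may depend on $N$, exponential growth occurs even for identical scalar quadratics (Theorem~\ref{thm:scalar}). For small gains, it is caused there by combining the two thresholds: the relative one alone gives exact convergence of every global solution, and the floor alone gives an error at most linear in $N$ (Proposition~\ref{prop:floor}). For planar quadratics with large $\kappa$, the base $\sqrt\kappa$ is attained up to a constant, even with the floor alone (Theorem~\ref{thm:planar}).

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Symmetric matrices are compared in the semidefinite order. The standard basis vectors are $\be_1,\be_2,\dots$, and $|S|$ is the cardinality of a set $S$.

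\subsection{Communication Network and Graph Theory}
The agents form the set $\cN$, with $|\cN|=N\ge2$. Agent $i$ hears agent $j$ when $a_{ij}>0$. Its degree is $d_i=\sum_ja_{ij}$, and $L=\mathrm{diag}(d_i)-[a_{ij}]$. The graph is \emph{balanced} if $d_i=\sum_ja_{ji}$ for all $i$. For a family of vectors $y=(y_i)$, define the seminorm
\[
[y]_i=\Big(\sum_ja_{ij}\|y_j-y_i\|^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\|\sum_ja_{ij}(y_j-y_i)\|\le\sqrt{d_i}\,[y]_i$. On a balanced graph,
\begin{subequations}
\begin{align}
\sum_{i,j}a_{ij}y_i^T(y_j-y_i)&=-\frac12\sum_i[y]_i^2,\label{eq:b1}\\
\sum_{i,j}a_{ij}y_i^T(s_j-s_i)&=\sum_{i,j}a_{ij}(y_i-y_j)^Ts_j,\label{eq:b2}\\
\sum_i[y]_i^2&\le4\sum_id_i\|y_i\|^2.\label{eq:b3}
\end{align}
\end{subequations}
A switching graph is \emph{uniformly jointly strongly connected} (UJSC) if, for some window $T$, its union over every interval of length $T$ is strongly connected. We call it \emph{sparse} if it has a positive dwell time and finitely many modes, each undirected with at most three edges and with $d_i\le1$.

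\subsection{Controllability}
We use the Chow--Rashevskii theorem \cite[Ch.~5]{as}. Suppose that some smooth vector fields and their iterated Lie brackets span the tangent space at every point of a connected open set. Then any two points of the set can be joined inside it by finitely many arcs of integral curves of these fields, each run forward or backward.

\subsection{Problem Formulation}
The agents seek the minimizer $x^*\in\mathbb R^m$ of $\sum_if_i$. The algorithm of \cite{lsl} is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot x_i&=-\alpha\nabla f_i(x_i)-\lambda_i,\\
\dot\lambda_i&=-u_i,\qquad u_i=\beta\sum_ja_{ij}(t)(\hat x_j-\hat x_i),
\end{align}
\end{subequations}
with $\alpha,\beta>0$, $\sum_i\lambda_i(0)=0$ and $\hat x_i(0)=x_i(0)$. Let $e_i=x_i-\hat x_i$ and $\zeta>0$. Agent $i$ broadcasts, which resets $\hat x_i$ to $x_i$, whenever $d_i>0$ and
\begin{equation}\label{eq:trig}
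\|e_i\|^2\ge\max\big\{\sigma_i^2[\hat x]_i^2/d_i,\ \zeta\big\}.
\end{equation}
As in \cite{lsl}, an isolated agent does not broadcast, and a new link carries the last broadcast value. Simultaneous events may be processed in any order.

\begin{assumption}\label{as:f}
Each $f_i$ is twice continuously differentiable and $0<\mu_iI\le\nabla^2f_i\le l_iI$. We write $\kappa=\max_il_i/\min_i\mu_i$.
\end{assumption}
\begin{assumption}\label{as:g}
The graph is piecewise constant and balanced, with $d_i\le1$. It is persistently connected, i.e., the edges with $\int_0^\infty a_{ij}\,dt=\infty$ form a strongly connected graph.
\end{assumption}
\begin{assumption}\label{as:p}
Let $b_i=\beta/(\alpha\mu_i)^2$. There is $\gamma>0$ such that $\sigma_i\ge0$ and $\sigma_i+b_i\le\frac12-\gamma$ for all $i$.
\end{assumption}

\begin{remark}
The IFP index in \cite{lsl} is $\nu_i=-1/(\alpha\mu_i)^2$, so $b_i=\beta|\nu_i|$. For degrees up to one, the gain condition of \cite{lsl} is $b_i<\frac12$. Its Remark~2 is \eqref{eq:trig} with $\sigma_i=\sqrt{c_i}(\frac12-b_i)$, $c_i\in(0,1)$. Assumption~\ref{as:p} covers all these designs. Every sparse UJSC graph satisfies Assumption~\ref{as:g}.
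\end{remark}

Rescaling time, the states and the objectives does not change $\kappa$, $b_i$ or $\sigma_i$. In all lemmas and proofs we therefore take
\[
\alpha=\min_i\mu_i=\zeta=1,\quad\text{so that}\quad\beta<\tfrac12 .
\]

\section{Upper Bound}
\subsection{Storage Functions for Partitions}
The floor lets nearby agents generate energy, so the sum of the IFP storage functions need not decrease. We instead treat each tight group of agents as one agent.

For nonempty $S\subseteq\cN$, let
\[
W_S=\max_x\sum_{i\in S}\big(-\lambda_i^Tx-f_i(x)\big).
\]
We call the maximizer $p_S$ the \emph{rest point} of $S$, and write $p_i=p_{\{i\}}$. Then $\dot W_S=p_S^T\sum_{i\in S}u_i$. Since $\sum_i\lambda_i\equiv0$, $W_\cN$ is constant and $p_\cN=x^*$. The function $\sum_iW_{\{i\}}-W_\cN$ is the Lyapunov function of \cite{zgs}. Evaluating the maximands at $p_S$ gives, for disjoint $S$ and $S'$,
\begin{align}
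\sum_{i\in S}W_{\{i\}}-W_S&\ge\frac12\sum_{i\in S}\|p_i-p_S\|^2,\label{eq:split}\\
W_S+W_{S'}-W_{S\cup S'}&\le\frac{\kappa|S'|}2\|p_S-p_{S'}\|^2.\label{eq:merge}
\end{align}
Let $\ell_i=\|\dot x_i\|/\mu_i$. By strong convexity, $\|x_i-p_i\|\le\ell_i$.

Put $C=(200/\gamma^2)^2$. For a pair $\omega=(\pi,J)$, where $\pi$ is a partition of $\cN$ and $J\subseteq\cN$, define
\begin{align*}
B_S&=(C\kappa)^{|S|}C^{|S\cap J|},\\
V_\omega&=\sum_{S\in\pi}(W_S+B_S)+\frac12\sum_{i\notin J}\mu_i\ell_i^2 .
\end{align*}
Let $V=\max_\omega V_\omega\ge W_\cN$. We call $\omega$ \emph{active} when $V_\omega>V-1$.

\begin{lemma}\label{lem:max}
Let $V_\omega(t)$ be any finite family of locally Lipschitz functions whose maximum $V$ is bounded below. Suppose that $\dot V_\omega\le0$ at almost every time at which $\omega$ is active. Then $V$ is nonincreasing, and some $\omega$ is active for all large $t$.
\end{lemma}
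\begin{proof}
Almost everywhere, $\dot V=\dot V_\omega$ for a maximizer $\omega$. So $V$ decreases to a limit $V_\infty$. Choose $t_0$ with $a:=V(t_0)-1<V_\infty$, and an $\omega$ that is a maximizer at arbitrarily large times. On $[t_0,\infty)$, the function $\max\{V_\omega,a\}$ is nonincreasing, and it is at least $V_\infty$ at arbitrarily large times. Hence $V_\omega\ge V_\infty>V-1$ on this interval.
\end{proof}

\begin{lemma}\label{lem:diss}
Let Assumptions~\ref{as:f} and \ref{as:p} hold, and let the graph be balanced with $d_i\le1$. At almost every time at which $\omega=(\pi,J)$ is active,
\[
\dot V_\omega\le-\frac{\beta\gamma}{220}\big(a_\pi+|\cN\setminus J|\big),
\]
where $a_\pi$ is the total weight of the edges between different blocks of $\pi$.
\end{lemma}
\begin{proof}
For $i\in S\in\pi$, write $\bar p_i=p_S$ and $\tau_i=2\sqrt{B_S}/\gamma$. Let $\epsilon=\gamma/100$, so that $\tau_i=\epsilon\sqrt{CB_S}$. Put $\tilde\ell_i=\ell_i$ for $i\notin J$ and $\tilde\ell_i=0$ for $i\in J$.

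First, we use that no change of $\omega$ raises $V_\omega$ by $1$ or more. Split $S$ into singletons and remove its members from $J$. By \eqref{eq:split}, $\sum_{S}\|p_i-p_S\|^2+\sum_{S\cap J}\ell_i^2\le2B_S$, so
\begin{equation}\label{eq:rad}
\|x_i-\bar p_i\|\le2\sqrt{B_S}+\tilde\ell_i .
\end{equation}
Adding $i\notin J$ to $J$ shows that $\frac12\mu_i\ell_i^2\ge(C-2)B_S\ge\frac12CB_S$. Since $1/b_i=\mu_i^2/\beta\ge2\sqrt{\mu_i}$ and $B_S\ge\kappa\ge\mu_i$,
\begin{equation}\label{eq:lag}
2\tau_i\le\epsilon\ell_i/b_i,\qquad\ell_i\ge1\qquad(i\notin J).
\end{equation}
Merge two blocks with $B_S\ge B_{S'}$. By \eqref{eq:merge} and $B_{S\cup S'}=B_SB_{S'}$,
\[
\frac{\kappa|S'|}2\|p_S-p_{S'}\|^2\ge B_S(B_{S'}-3)\ge\frac{C\kappa|S'|}2B_S .
\]
Thus, for $i$ and $j$ in different blocks,
\begin{equation}\label{eq:sep}
\tau_j\le\epsilon\|\bar p_i-\bar p_j\|,\qquad\|\bar p_i-\bar p_j\|\ge1 .
\end{equation}

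Next, let $s_i$ be the projection of $\hat x_i-\bar p_i$ onto the ball of radius $\tau_i$ about the origin. Put
\[
y_i=\hat x_i-s_i,\quad\rho_i=\sqrt{d_i}\|y_i-\bar p_i\|,\quad Z_i=[y]_i+\epsilon[\bar p]_i .
\]
By \eqref{eq:sep}, $\|s_j-s_i\|\le2\tau_i+\epsilon\|\bar p_j-\bar p_i\|$ for all $i,j$. Hence
\begin{equation}\label{eq:hat}
[\hat x]_i\le Z_i+2\sqrt{d_i}\,\tau_i .
\end{equation}
Between events, $\sqrt{d_i}\|e_i\|\le\sqrt{d_i}+\sigma_i[\hat x]_i$. Moreover, $1+2\sqrt{B_S}\le(1-2\sigma_i)\tau_i$. With \eqref{eq:rad} and \eqref{eq:hat}, this yields $\sqrt{d_i}\|\hat x_i-\bar p_i\|\le\sqrt{d_i}(\tau_i+\tilde\ell_i)+\sigma_iZ_i$, and so
\begin{equation}\label{eq:rho}
\rho_i\le\tilde\ell_i+\sigma_iZ_i .
\end{equation}

We now differentiate. Substitute $\hat x=y+s$ into $\sum_i\bar p_i^Tu_i$. Applying \eqref{eq:b1} to the terms in $y$, and \eqref{eq:b2} and \eqref{eq:sep} to those in $s$, we obtain
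\[
\frac1\beta\sum_{S\in\pi}\dot W_S\le\sum_i\Big(-\frac12[y]_i^2+\rho_i[y]_i+\epsilon[\bar p]_i^2\Big).
\]
For $i\notin J$, the equation $\ddot x_i=-\nabla^2f_i(x_i)\dot x_i+u_i$, together with \eqref{eq:hat} and \eqref{eq:lag}, gives
\[
\frac1\beta\frac d{dt}\frac{\mu_i\ell_i^2}2\le-\frac{\ell_i^2}{b_i}+\ell_i[\hat x]_i\le-(1-\epsilon)\frac{\ell_i^2}{b_i}+\ell_iZ_i .
\]
By \eqref{eq:rho} and $[y]_i\le Z_i$, $\dot V_\omega/\beta$ is therefore at most
\[
\sum_i\Big(-\frac{[y]_i^2}2+\sigma_iZ_i^2+2\tilde\ell_iZ_i-(1-\epsilon)\frac{\tilde\ell_i^2}{b_i}+\epsilon[\bar p]_i^2\Big).
\]
Observe that $1/b_i\ge2$ and
\begin{align*}
2\tilde\ell_iZ_i&\le(1-\gamma)\frac{\tilde\ell_i^2}{b_i}+\frac{b_i}{1-\gamma}Z_i^2,\\
\sigma_i+\frac{b_i}{1-\gamma}&\le\frac{1/2-\gamma}{1-\gamma}\le\frac{1-\gamma}2,\\
Z_i^2&\le\Big(1+\frac\gamma2\Big)[y]_i^2+\Big(1+\frac2\gamma\Big)\epsilon^2[\bar p]_i^2 .
\end{align*}
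Let $\mathsf Y,\mathsf P,\mathsf L$ be the Euclidean norms of the vectors $([y]_i)$, $([\bar p]_i)$, $(\tilde\ell_i)$. It follows that
\[
\dot V_\omega/\beta\le-\frac\gamma4(\mathsf Y^2+\mathsf L^2)+2\epsilon\mathsf P^2 .
\]
Finally, \eqref{eq:b3}, \eqref{eq:rho} and $\sigma_i<\frac12$ give
\[
\mathsf P\le\mathsf Y+2\Big(\sum_i\rho_i^2\Big)^{1/2}\le2\mathsf Y+2\mathsf L+\epsilon\mathsf P,
\]
so $\mathsf P^2\le10(\mathsf Y^2+\mathsf L^2)$. Hence
\[
\dot V_\omega/\beta\le-\frac\gamma{20}(\mathsf Y^2+\mathsf L^2)\le-\frac\gamma{220}(\mathsf P^2+\mathsf L^2).
\]
By \eqref{eq:sep} and \eqref{eq:lag}, $\mathsf P^2\ge a_\pi$ and $\mathsf L^2\ge|\cN\setminus J|$.
\end{proof}

\subsection{Ultimate Error}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:f}--\ref{as:p}, every solution of \eqref{eq:alg}, \eqref{eq:trig} exists for all $t\ge0$. For all $i$ and all large $t$,
\[
\|x_i(t)-x^*\|\le2(C\sqrt\kappa)^N\sqrt\zeta,\qquad C=(200/\gamma^2)^2 .
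\]
Moreover, even without connectivity, all $\|x_i\|$, $\|\hat x_i\|$ and $\|p_i\|$ are bounded by a constant $\Lambda$ that depends on the problem data and the initial state but not on the graph.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:diss}, $V(t)\le V(0)$ while the solution exists. Take for $\pi$ the partition into singletons and $J=\emptyset$. Since $W_{\{i\}}$ is strongly convex in $\lambda_i$, this bounds $\lambda_i$ and $\ell_i$, and hence $p_i$, $x_i$ and $\hat x_i$. The speeds are bounded and an agent moves by at least $1$ between its broadcasts, so events do not accumulate.

By Lemma~\ref{lem:max}, some $(\pi,J)$ is active for all large $t$. By Lemma~\ref{lem:diss}, $a_\pi+|\cN\setminus J|$ is then integrable. Thus $J=\cN$, and $\pi=\{\cN\}$ by Assumption~\ref{as:g}. The bound is now \eqref{eq:rad}.
\end{proof}

\begin{remark}
The error estimate uses only the upper bound on $\|e_i\|$ enforced by \eqref{eq:trig}. A solution without a floor obeys that bound for every $\zeta>0$. If it exists for all time, it therefore converges to $x^*$, in agreement with \cite[Theorem~1]{lsl}.
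\end{remark}

For comparison, we consider the floor alone. The proof is a variant of the sorting arguments used for scalar averaging \cite{noot}.

\begin{proposition}\label{prop:floor}
Let $m=1$, $f_i(x)=\mu x^2/2$, $\sigma_i=0$ and $\beta/(\alpha\mu)^2\le\frac14$. Under Assumption~\ref{as:g}, $|x_i(t)|\le4N\sqrt\zeta$ for all $i$ and all large $t$.
\end{proposition}
\begin{proof}
Let $\chi=(x,\,x+2\dot x)\in\mathbb R^{2N}$, whose entries sum to zero. Let $\bar e=(e,e)$, with $e_i$ replaced by $0$ when $d_i=0$, so that $|\bar e_k|\le1$. From $\ddot x+\dot x=-\beta L(x-e)$,
\[
2\dot\chi=(Q-I)(\chi-\bar e),\qquad Q=\begin{pmatrix}0&I\\I-4\beta L&0\end{pmatrix}.
\]
The matrix $Q$ is doubly stochastic, and its graph is persistently connected. For $U\subseteq\{1,\dots,2N\}$, let
\[
V_U=2\sum_{k\in U}\chi_k-4|U|(2N-|U|).
\]
The maximum of this family is at least $V_\emptyset=0$. Let $U$ be active, $k\in U$ and $k'\notin U$. Comparing $U$ with $U\setminus\{k\}$ and $U\cup\{k'\}$ gives $\chi_k-\chi_{k'}>3$. The weights entering and leaving $U$ are equal, so $\dot V_U\le-\sum_{k\in U,k'\notin U}Q_{kk'}$. The set that Lemma~\ref{lem:max} provides must then be empty or full. Hence eventually $V_U<1$ for every $U$. Singletons and their complements give $|\chi_k|<4N$.
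\end{proof}

\section{Lower Bounds}
In this section, $m\in\{1,2\}$, $\sigma_i=\sigma\ge0$, $\sigma+\beta<\frac12$, and $f_i(x)=\frac12x^TH_ix$, where the least eigenvalue of $H_i$ is $1$. Then $x^*=0$ and, with $M_S=\sum_{i\in S}H_i$,
\[
\dot x_i=H_i(p_i-x_i),\quad H_i\dot p_i=u_i,\quad M_Sp_S=\sum_{i\in S}H_ip_i .
\]
These equations and \eqref{eq:trig} are invariant under a common translation, and edges inside $S$ do not move $p_S$.

We first build a group of fixed size that uses the floor to restore its own shape indefinitely. This group pulls other agents away from its rest point. We then show that a few more agents multiply the distance that a group can reach.

\subsection{A Group That Restores Its Shape}
Let $\cM=\{-n,\dots,n\}$, $n\ge2$, be agents with $H_j=I$. Let $q_j=j\be_1$, except that $q_{\pm1}=\pm(\be_1+\be_2)$ when $m=2$. The $q_j$ sum to zero and span $\mathbb R^m$, and consecutive ones are at distance $1$ or $\sqrt2$. We call $\cM$ \emph{$\delta$-ready} if, for all $j\in\cM$,
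\[
\|p_j-p_\cM-q_j\|\le\delta,\quad\|x_j-p_j\|\le\delta,\quad\|\hat x_j-p_j\|\le\delta .
\]
A \emph{schedule} is a finite sequence of time intervals, on each of which the graph is empty or is one edge $\{j,j+1\}$ of unit weight. It must use every such edge and end with one time unit of the empty graph.

\begin{lemma}\label{lem:restore}
There are $\delta\in(0,\frac14]$ and finitely many schedules such that every $\delta$-ready state is taken to a $\delta/2$-ready state by one of them.
\end{lemma}
\begin{proof}
Call an agent \emph{clean} if $x_j=\hat x_j=p_j$. Consider two clean neighbors with $p_{j+1}-p_j=gv$, where $\|v\|=1$ and $\frac12<g<\frac32$. Choose $s\in(1,1+\beta/4)$ and link them for the time $t=s/(\beta g)>1$. Their rest points move by $sv$ and $-sv$. Their states move monotonically through the distance
\[
s-\beta g(1-e^{-t})<1,
\]
so no event occurs. Remove the link and wait. Both errors tend to $s>1$ in norm. Then restore the link briefly. The broadcast values differ by $g<2$, and by less than $2$ after one of them is reset. Both thresholds thus equal $1$, and both agents broadcast.

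In the limit of a long wait and a brief second link, the pair is clean, has the same midpoint, and has difference $(g-2s)v$. We call this limit a \emph{flip}. All comparisons in \eqref{eq:trig} above are strict. So the same flip is defined and continuous for nearby states, it leaves the pair clean, and the actual operation converges to it locally uniformly. Any finite sequence of flips can therefore be realized with arbitrary accuracy.

If $0.9<g<1.5$, then $\frac12<2s-g<\frac32$. A second flip with parameter $s'$ gives the difference $(g+2s'-2s)v$. Pairs of flips can thus lengthen or shorten an edge about its midpoint.

Let $P$ be the matrix with rows $(p_j-p_\cM)^T$. Let $\iota_j\in\mathbb R^\cM$ be the incidence vector of $\{j,j+1\}$, oriented from $j$ to $j+1$, and let $G_{jk}=\iota_j\iota_k^T$. We have shown that, near the shape $q$, flips can follow the vector fields $P\mapsto G_{jj}P$ in both directions. For $|j-k|=1$,
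\begin{align*}
[G_{jj},G_{kk}]&=G_{kj}-G_{jk},\\
[G_{jj},G_{kj}-G_{jk}]&=-2(G_{jj}+G_{jk}+G_{kj}).
\end{align*}
For $k>j$, $[G_{jk},G_{k+1,k+1}]=-G_{j,k+1}$, and the transposed relation also holds. The Lie algebra therefore contains all $G_{jk}$, which span the matrices with zero row and column sums. (Similar computations are used for formations in \cite{cbb}.) Since $P$ has rank $m$, the brackets span all displacements that preserve $p_\cM$. By the Chow--Rashevskii theorem, flips take any clean state whose shape lies in a small ball about $q$ to the clean state of shape $q$.

Now start from a $\delta$-ready state and apply two flips with $s=s'$ to every edge. If $\delta$ is small, the result is clean and its shape lies in that ball. Hence some schedule makes the state $\delta/4$-ready. By strictness, the same schedule makes all nearby states $\delta/2$-ready. The $\delta$-ready states form a compact set modulo translation, so finitely many schedules suffice.
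\end{proof}

\subsection{Moving the Other Agents}
We start with all agents clean, with $p_j=q_j$ on $\cM$ and $p_i=0$ elsewhere. Then $\sum_i\lambda_i(0)=-\sum_iH_ip_i(0)=0$. With $\Lambda$ from Theorem~\ref{thm:upper}, $\|u_i\|\le\Lambda$ and $\|\dot p_S\|\le\Lambda$ under any switching. Fix $h=\delta/(8N\Lambda)$.

A \emph{step} consists of a \emph{pulse}, in which one undirected graph is applied for the time $h$, followed by the appropriate schedule of Lemma~\ref{lem:restore}. Unless stated otherwise, the graph is one edge of unit weight. A pulse moves each $p_S$, and increases each $\|x_i-p_i\|$, by at most $\delta/(8N)$. The schedule shrinks $\|x_i-p_i\|$ by a factor of at least $e$ for $i\notin\cM$. By induction, $\cM$ is $\delta/2$-ready between steps, it stays $\delta$-ready and silent during pulses, and $\|x_i-p_i\|\le\frac12$ for all $i$ during pulses.

During a pulse on $\{i,j\}$, let $g=p_j-p_i$ and $\hat g=\hat x_j-\hat x_i$, so that $u_i=\beta\hat g=-u_j$. By \eqref{eq:trig},
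\begin{equation}\label{eq:edge}
\|\hat g-g\|\le2\sigma\|\hat g\|+3 .
\end{equation}
Put $K=21/(1-2\sigma)$. For any $r\ge1$ and any vector $v$,
\begin{equation}\label{eq:pull}
\|g-v\|\le r+2,\ \ \|v\|\ge Kr-1\ \Longrightarrow\ v^T\hat g\ge1 .
\end{equation}
Indeed, $\|\hat g-v\|\le2\sigma\|\hat g\|+6r$. This gives $\|\hat g\|\ge(K-7)r/2\ge7r/(1-2\sigma)$, and then $v^T\hat g\ge\|\hat g\|((1-2\sigma)\|\hat g\|-6r)\ge1$.

Below, $\cM\subseteq S\subseteq\cN$. We say that $S$ \emph{can achieve} a condition if, after any finite sequence of steps, further steps with edges inside $S$ lead to that condition, and their number has a bound independent of the earlier sequence. For $r\ge1$, we say that $S$ \emph{reaches} $(\xi,r)$ if it can achieve $\|p_a-p_S-\xi\|\le r$ for some $a\in S$. Clearly, $\cM$ reaches $(n\be_1,1)$.

\begin{lemma}\label{lem:move}
(a) (Gathering) $S$ can achieve $\|p_i-p_\cM\|\le K$ for all $i\in S\setminus\cM$.

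(b) (Towing) Let $S$ reach $(\xi,r)$ and let $z\notin S$. Put $v=p_S+\xi-p_z$ and $\Gamma=M_S^{-1}+H_z^{-1}$. Then $S\cup\{z\}$ can achieve $\|v\|\le Kr$, with $v^T\Gamma^{-1}v$ nonincreasing throughout.
\end{lemma}
\begin{proof}
(a) While some $i$ violates the bound, take a step on $\{i,0\}$. By \eqref{eq:pull} with $v=p_\cM-p_i$ and $r=1$, each such step lowers
\[
|\cM|\,\|p_\cM\|^2+\sum_{j\in S\setminus\cM}p_j^TH_jp_j
\]
by at least $2\beta h$. This quantity is nonnegative and bounded in terms of $\Lambda$.

(b) While $\|v\|>Kr$, let $S$ achieve $\|p_a-p_S-\xi\|\le r$, which does not change $v$. Then take a step on $\{z,a\}$. During its pulse $\dot v=-\beta\Gamma\hat g$, so by \eqref{eq:pull} the bounded quantity $v^T\Gamma^{-1}v$ decreases at a rate of at least $2\beta$.
\end{proof}

\begin{lemma}\label{lem:hold}
Suppose that $H_z=I$ and that $S=\cN\setminus\{z\}$ reaches $(\xi,r)$ with $\|\xi\|\ge100Kr$, using finitely many pulse graphs, each with at most three edges and $d_i\le1$. Then there is a sparse UJSC graph on which $\|x_z(t)\|\ge\|\xi\|/4$ for all large $t$.
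\end{lemma}
\begin{proof}
Repeat the following round forever: tow $z$, then take a step on $\{i,0\}$ for each $i\notin\cM$. Rounds have bounded duration, and each contains all edges of a spanning tree. Only finitely many modes and interval lengths occur. So the graph is sparse and UJSC.

Each towing ends with $\|v\|\le Kr$, and the rest of the round changes $v$ by at most $1$. Since $I\le\Gamma\le2I$, we have $\|v\|\le\sqrt2(Kr+1)\le2Kr$ at all times after the first towing. From $M_Sp_S+p_z=0$ we get $\Gamma p_z=\xi-v$. Hence $\|x_z\|\ge\frac12(\|\xi\|-2Kr)-\frac12\ge\|\xi\|/4$.
\end{proof}

\subsection{Identical Scalar Objectives}
The relative threshold is a root mean square of disagreements, whereas the input is their weighted sum. A link of small weight $\theta$ to an agent at distance $R$ raises the threshold to order $\sqrt\theta R$, but adds only order $\theta R$ to the input. Two close agents with such links can pass through each other without broadcasting.

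\begin{lemma}\label{lem:scalar}
Let $m=1$, $H_i=1$, $\sigma>0$ and $\theta=(\sigma/(12K))^2$. There is an integer $n_0\ge100K$, depending only on $\sigma$, with the following property. If $|S|\ge n_0$, $R\ge n_0$ and $S$ reaches $(R,1)$, then $S'=S\cup\{y,z,o\}$, with three new agents, reaches $((1+\theta)R,1)$.
\end{lemma}
\begin{proof}
Measure positions from $p_{S'}$, which stays fixed. Constants in $O(\cdot)$ depend only on $\sigma$. By \eqref{eq:edge} and \eqref{eq:pull}, a pulse on one edge satisfies
\begin{equation}\label{eq:ratio}
1/3\le\hat g/g\le K/10\quad\text{whenever }|g|\ge K .
\end{equation}

First, gather $S'$ and take one step on $\{o,0\}$. Then $p_y,p_z,p_o=O(1)$, and $\hat x_o=O(1)$ by \eqref{eq:edge}. Use $S$ to tow $y$, and then to tow $z$. Since $|S|p_S+p_y+p_z+p_o=0$, both $p_y$ and $p_z$ now equal $R+O(1+R/|S|)$. For large $n_0$, we thus have $\theta R\ge2K$ and
\[
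|p_y-R|,\ |p_z-R|,\ |p_o|,\ |\hat x_o|\le\theta R/4 .
\]

Next, take steps on $\{z,o\}$ until $p_y-p_z\ge\theta R$. By \eqref{eq:ratio}, each lowers $p_z$ by at least $\beta h$. In total, $p_o$ rises by at most $2\theta R$. Then take one step on $\{y,z\}$, during which $p_y-p_z$ is within $1$ of $\theta R$. Let $\Delta=\hat x_y-\hat x_z$ at its end. By \eqref{eq:ratio} and \eqref{eq:trig}, for $i\in\{y,z\}$,
\begin{gather*}
\theta R/4\le\Delta\le K\theta R/5,\\
|\hat x_i-p_i|\le K\theta R/10+\tfrac12,\qquad|p_i-R|\le\tfrac32\theta R .
\end{gather*}
In particular, $|\hat x_i-R|\le K\theta R\le R/100$.

Finally, take steps on the triangle with weights
\[
a_{yz}=1/2,\qquad a_{yo}=a_{zo}=\theta/32
\]
until $p_z\ge(1+\theta)R$. We claim that, throughout, $y$ and $z$ do not broadcast and $|\hat x_o|\le9\theta R$. As long as this holds, $\hat x_i-\hat x_o\in[R/2,2R]$ for $i\in\{y,z\}$, so $\frac\theta{32}(\hat x_i-\hat x_o)\le\Delta/4$. During pulses, therefore,
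\[
\dot p_z\ge\beta\Delta/4,\qquad|\dot p_y|\le3\beta\Delta/4,\qquad|\dot p_o|\le\beta\Delta/2 .
\]
Before we stop, $p_z$ moves by at most $3\theta R$. So $p_y$ moves by at most $9\theta R$ and $p_o$ by at most $6\theta R$. Since $\hat x_o$ either is unchanged since the towing or is a later value of $x_o$,
\[
|\hat x_o|\le(\tfrac14+2+6)\theta R+\tfrac12<9\theta R .
\]
For $i\in\{y,z\}$, we have $|e_i|\le K\theta R/10+9\theta R+1\le K\theta R$, whereas
\[
\frac{\sigma[\hat x]_i}{\sqrt{d_i}}\ge\sigma\sqrt{\frac\theta{32}}\,\frac R2=\frac{12}{\sqrt{128}}K\theta R>K\theta R .
\]
Thus there is no first time at which the claim fails. Each step raises $p_z$ by an amount between $\beta h$ and $1$, so we stop after boundedly many steps with $|p_z-(1+\theta)R|\le1$.
\end{proof}

\begin{theorem}\label{thm:scalar}
Let $m=1$, $f_i(x)=\mu x^2/2$ and $\sigma_i=\sigma>0$ for all $i$, with $\sigma+\beta/(\alpha\mu)^2<\frac12$. There are $\theta>0$ and $N_0$, depending only on $\sigma$, such that the following holds for all $N\ge N_0$ and $\zeta>0$. For some sparse UJSC graph and some initial state with $\dot x_i(0)=0$ and $|x_i(0)|\le N_0\sqrt\zeta$, one agent $z$ satisfies
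\[
|x_z(t)-x^*|\ge(1+\theta)^{(N-N_0)/3}\sqrt\zeta\quad\text{for all large }t .
\]
\end{theorem}
\begin{proof}
Let $N_0=2n_0+6$. Choose $n\in\{n_0,n_0+1,n_0+2\}$ such that $j=(N-2n-2)/3$ is an integer. Starting from $\cM$, apply Lemma~\ref{lem:scalar} $j$ times. This gives $N-1$ agents that reach $(n(1+\theta)^j,1)$, and Lemma~\ref{lem:hold} applies.
\end{proof}

\subsection{Dependence on the Condition Number}
In the plane, the rest point of two agents can lie far from both of their own rest points. This gives a second amplification, which needs no relative threshold.

\begin{theorem}\label{thm:planar}
Let $m=2$ and $\sigma_i=\sigma\ge0$, with $\sigma+\beta/(\alpha\mu)^2<\frac12$. There are $\kappa_0$ and $N_0$, depending only on $\sigma$, such that the following holds for all $\kappa\ge\kappa_0$, $N\ge N_0$ and $\zeta>0$. For some quadratic objectives with common minimizer $0$, $\mu_i=\mu$ and condition number $\kappa$, some sparse UJSC graph, and some initial state with $\dot x_i(0)=0$ and $\|x_i(0)\|\le N_0\sqrt\zeta$, one agent $z$ satisfies
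\[
\|x_z(t)-x^*\|\ge(\sqrt\kappa/21)^{N-N_0}\sqrt\zeta\quad\text{for all large }t .
\]
\end{theorem}
\begin{proof}
Write $\kappa=k^2+2$, and choose $\kappa_0$ so that $k\ge10^4K$. Let $n=\lceil400K^2\rceil$ and
\[
D=\begin{pmatrix}k^2+1&0\\0&1\end{pmatrix},\qquad E=\begin{pmatrix}k^2+1&-k\\-k&2\end{pmatrix}.
\]
The eigenvalues of $E$ are $1$ and $\kappa$. Let $\Theta$ be the rotation by $\pi/2$, $\bar D=\Theta D\Theta^T$ and $\bar E=\Theta E\Theta^T$. Then $D+\bar D=\kappa I$ and $E+\bar E=(\kappa+1)I$.

Let $S_0$ consist of $\cM$ and two agents with Hessians $E$ and $\bar E$. Form $S_{j+1}$ from $S_j$ by adding one agent, with Hessian $D$ for even $j$ and $\bar D$ for odd $j$. We show by induction that
\begin{equation}\label{eq:ind}
S_j\text{ reaches }\Big(R_j\Theta^j\be_1,\frac{R_j}{100K}\Big),\quad R_j=n\Big(\frac k{20}\Big)^j .
\end{equation}
The set $S_j$ has $j+2$ agents outside $\cM$, and $M_{S_j}\ge(1+\lfloor j/2\rfloor)\kappa I$. Gathering $S_j$ therefore gives
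\begin{equation}\label{eq:gath}
\|p_{S_j}-p_\cM\|\le3K .
\end{equation}
Since $3K+1\le n/(100K)$, agent $n$ then verifies \eqref{eq:ind} for $j=0$.

For the inductive step, rotate coordinates by $\Theta^{-j}$, and write $S=S_j$, $S'=S_{j+1}=S\cup\{z\}$ and $R=R_j$. Then $H_z=D$, and $H_y=E$ for some $y\in S_0$. Tow $z$, gather $S$, and fix the origin at the current value of $p_S$. By Lemma~\ref{lem:move} and \eqref{eq:gath},
\[
\|p_z-R\be_1\|\le R/100,\qquad\|p_y\|\le4K\le R/100 .
\]
As $M_S\ge\kappa I$, we also have $\|p_{S'}\|=\|(M_S+D)^{-1}Dp_z\|\le2R$.

Take steps on $\{y,z\}$ while $\|p_y-p_z\|>K$. They preserve $p_{S'}$ and
\[
p_{\{y,z\}}=(D+E)^{-1}(Dp_z+Ep_y).
\]
By \eqref{eq:pull}, each lowers $p_z^TDp_z+p_y^TEp_y$ by at least $2\beta h$. This form starts below $2k^2R^2$. So the number of steps is bounded, and $|\be_1^Tp_z|\le2R$ throughout. A direct computation gives
\begin{equation}\label{eq:lever}
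(D+E)^{-1}D\be_1=\frac{k^2+1}{5k^2+6}\begin{pmatrix}3\\k\end{pmatrix}.
\end{equation}
For $H\in\{D,E\}$, we have $\|(D+E)^{-1/2}H^{1/2}\|\le1$, and hence $\|(D+E)^{-1}H\|\le\sqrt\kappa\le2k$. Thus $\be_2^Tp_{\{y,z\}}\ge kR/6-kR/25$. At termination, $\|p_z-p_{\{y,z\}}\|\le2kK\le kR/50$, so $\be_2^Tp_z\ge kR/10$.

Consequently, $\be_2^T(p_z-p_{S'})$ starts below $3R<R_{j+1}$ and would end above $kR/10-2R\ge R_{j+1}$. Stop instead after the first step at which it is at least $R_{j+1}$. Then
\[
\|p_z-p_{S'}-R_{j+1}\be_2\|\le4R+1\le\frac{R_{j+1}}{100K},
\]
which proves \eqref{eq:ind}. Let $N_0=2n+4$ and $j=N-N_0$. Add one agent with Hessian $I$ to $S_j$ and apply Lemma~\ref{lem:hold}. Since $k/20\ge\sqrt\kappa/21$, the bound follows.
\end{proof}

\begin{remark}
Fix $m\ge2$ and common values $\sigma_i=\sigma>0$ and $b_i=b$ with $\sigma+b<\frac12$. Let $\mathcal E(N,\kappa)$ be the supremum of $\limsup_t\max_i\|x_i-x^*\|/\sqrt\zeta$ over all instances that satisfy Assumptions~\ref{as:f} and \ref{as:g} with condition number at most $\kappa$. The examples extend to higher dimensions by adding coordinates that stay at zero. Theorems~\ref{thm:upper}--\ref{thm:planar} thus show that, for large $N$, $\log\mathcal E(N,\kappa)$ lies between two positive constant multiples of $N\log(2\kappa)$, uniformly in $\kappa\ge1$.
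\end{remark}

\begin{remark}
Each graph above is designed along a deterministic trajectory, so it is a fixed function of time. Its window and dwell time depend on $N$ and $\kappa$, and the examples do not exclude better bounds that involve these two quantities. Lemma~\ref{lem:restore} relies on the convention of \cite{lsl} that isolated agents are silent. The constants are not optimized, and $N_0$ is too large for the lower bounds to describe small networks.
\end{remark}

\section{Numerical Example}
Both amplifications can be seen in examples that are solvable by hand.\\
\textbf{Scalar case}: Take $f_i(x)=x^2/2$, $\zeta=1$, and the values $\alpha=1$, $\beta=0.2$, $c_i=0.99$ used in \cite{lsl}, so that $\sigma^2=0.0891$. Let three agents start at rest at $(x_o,x_z,x_y)=(-667,333,334)$, with undirected weights $a_{yz}=1/2$ and $a_{yo}=a_{zo}=1/4000$. Until the first event,
\[
x_i(t)=x_i(0)+u_i(t-1+e^{-t}),
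\]
with $(u_o,u_z,u_y)=(0.10005,0.05,-0.15005)$. All thresholds on $|e_i|$ exceed $6.6$, so no event occurs up to $t=41$. At that time $x_z>335$, beyond the largest initial state. This overshoot grows in proportion when the initial state is scaled up.\\
\textbf{Planar case}: Take the Hessians $D$ and $E$ with $k=100$, and the rest points $\be_1$ and $0$. By \eqref{eq:lever}, the rest point of the pair is about $(0.6,20.0)^T$. Two agents at unit distance must travel about twenty units in order to agree.

\section{Conclusion}
For the IFP-based event-triggered algorithm with a positive relative threshold and a floor $\zeta$, we have shown that the worst-case error under arbitrary persistently connected balanced switching is $\sqrt\zeta$ times a factor exponential in $N$. To guarantee a given accuracy with no knowledge of the switching rule, an exponentially small floor is both sufficient and necessary.

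\end{document}
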